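# Sharp conditions for adjoint states in the optimal control of elliptic variational-hemivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the law in a variational-hemivariational inequality may decrease before optimal pairs lose their adjoint state in $H_0^1$. We treat the Dirichlet Laplacian, unconstrained distributed $L^2$ controls with a smooth convex cost, and laws whose decrease is bounded by a concave modulus $\omega$. Neither a smallness condition nor uniqueness of the state is assumed. For obstacle problems in dimension $N\ge2$, adjoint states exist for all data if and only if $\omega(t)=O(t)$. For $N=1$ the exact condition is $\int_0^1\omega(t)^{3/2}t^{-2}dt<\infty$, which admits every Hölder exponent above $2/3$. The latter condition is also exact in every dimension if there is no obstacle and $\omega$ is a two-sided modulus of the law. For Hölder moduli we find the critical Sobolev exponent of the multiplier in every dimension.

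*Keywords:* Hemivariational inequality, obstacle problem, adjoint state, relaxed monotonicity, sharp regularity

*AMS Subject Classifications (2010)* 47J20, 49J40, 49K20, 49N60

## 1. Introduction

Optimality systems for variational inequalities have a long history; see, e.g., [1–3]. Peng and Kunisch [4] obtained such systems for variational-hemivariational inequalities. We consider their problem with the Laplacian and distributed controls. Let $V=H_0^1(\Omega)$, $H=L^2(\Omega)$, $A=-\Delta$ and $f\in V^*$. Problem (OP) is to minimize

$$G(y,u)=g(y)+h(u) \tag{1.1}$$

over $(y,u)\in V\times H$, subject to

$$Ay+\partial\varphi(y)+\overline\partial j(\cdot,y)\ni f+u,\qquad j(x,t)=\int_0^t\beta(x,t')\,dt'. \tag{1.2}$$

Here $\varphi$ is convex and $\overline\partial j$ is the Clarke gradient. For differentiable $h$, the optimality system of [4, Theorem 4.6] provides $p\in V$ and $\zeta\in V^*$ with

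$$Ap+\zeta\in\overline\partial g(y^*),\qquad p+\nabla h(u^*)=0. \tag{1.3}$$

The second relation determines the *multiplier* $p=-\nabla h(u^*)\in H$. Thus (1.3) is solvable exactly when $p\in V$, and we then say that $(y^*,u^*)$ *has an adjoint state*. For $h=\frac12\|\cdot\|^2$ this means $u^*\in H_0^1(\Omega)$.

The derivation in [4] uses the relaxed monotonicity condition $\partial_t\beta\ge-m$ and a smallness condition, which here says that $m$ is below the first eigenvalue of $A$. Before their Theorem 4.4, the authors describe both as necessary for the adjoint equation. Together, however, these conditions make the state operator strongly monotone. We therefore ask: *how much monotonicity does an adjoint state really need, and does the answer depend on the obstacle?*

We measure the decrease of the law by

$$\beta(x,t_1)-\beta(x,t_2)\le\omega(t_2-t_1)\qquad\text{for } t_1<t_2, \tag{1.4}$$

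with a concave modulus $\omega$. Let $\beta$ have linear growth, let $g$ be locally Lipschitz, and let $h$ be convex with Lipschitz gradient. Then the smallness condition is never needed, and adjoint states exist for all data precisely under the following conditions (Theorem 5.5).

| State system | Necessary and sufficient condition |
|---|---|
| obstacle problem, $N\ge2$ | $\omega(t)=O(t)$ |
| obstacle problem, $N=1$ | $\int_0^1\omega(t)^{3/2}t^{-2}dt<\infty$ |
| $\varphi=0$, two-sided modulus $\omega$, any $N$ | $\int_0^1\omega(t)^{3/2}t^{-2}dt<\infty$ |

For example, the law $-\min\{|t|,1\}^{3/4}$ always admits adjoint states when $\varphi=0$. Combined with the obstacle $y\ge0$ in dimension $N\ge2$, it does not.

For obstacle problems with $\omega(t)=mt^\alpha$, $0<\alpha<1$, we also determine how much regularity survives. Put $\kappa=2\alpha/(2-\alpha)$ and

$$s_1=\min\Big\{\kappa,\frac32\Big\},\quad s_2=\min\{\kappa,1\},\quad s_3=\min\Big\{\kappa,\frac{3\alpha}{2+\alpha}\Big\},\quad s_N=\alpha\ \ (N\ge4). \tag{1.5}$$

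Then $p\in H^s(\Omega)$ for all $s<s_N$, and there are data for which $p\notin H^s(\Omega)$ for all $s>s_N$ (Theorem 5.6). Every counterexample has a tracking-type cost, a continuous load and a unique globally optimal pair.

We comment briefly on related work. Adjoint states are known for the monotone laws $t^+$ and $\operatorname{sgn}(t)|t|^\alpha$; see [5, 6]. Smooth nonmonotone equations with several states are treated by Bonnans and Casas [7] and, recently, by Vexler [8]. The latter allows local controls and control constraints, but assumes a $C^1$ law with $\partial_t\beta\ge-m$. The results of [4–6, 8] thus all concern $\omega(t)=mt$, and we know of no earlier sharp condition on $\omega$.

Several of our tools have precedents. Lemma 3.2 is a nonlinear form of the monotone shift used in [8]. The balance that produces $\kappa$ is a fourth order analogue of the one behind the exponent $\alpha/(2-\alpha)$ for nondifferentiable functionals [9, 10]. Lemma 3.5 plays the role of Kato's inequality [11]. The examples use the periodic capacitary profiles of Cioranescu and Murat [12] and the discretizing sequences of interpolation theory [13].

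Section 2 collects notation and auxiliary facts. Section 3 proves the regularity results (Theorems 3.3, 3.4, 3.7). Section 4 shows, for $C^1$ state costs and at most one bounded obstacle, that the adjoint states are limits of regularized ones (Theorem 4.1). Section 5 contains the counterexamples and the sharp statements.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^N$ be a bounded smooth domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H$, $\|v\|_V=\|\nabla v\|$, and $\|\cdot\|_\gamma$ for the norm of $L^\gamma(\mathbb R^N)$. Elements of $H$ are extended by zero.

Let $\Pi_r$ be the spectral projection of $A$ onto the eigenvalues $\ge r^{-2}$. For $0<s<2$, expansion in eigenfunctions gives

$$v\in D(A^{s/2})\iff\int_0^1\|\Pi_rv\|^2r^{-2s-1}dr<\infty. \tag{2.1}$$

Recall that $D(A^{s/2})\subset H^s(\Omega)$ and $D(A^{1/2})=V$.

On $\mathbb R^N$, the operator $R_r=(1-r^2\Delta)^{-1}$ is convolution with $k_r=r^{-N}k(\cdot/r)$. The Bessel kernel $k$ is positive and radially decreasing, has integral one, and satisfies $k(x)\le Ce^{-|x|/2}$ for $|x|\ge1$. If $N\le3$, then $k\in L^2$, and $k*k$ is continuous, positive and bounded by $Ce^{-|x|/2}$; see [14, Chapter V].

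Let $\beta$ be Borel with $|\beta(x,t)|\le C(1+|t|)$. Then $\overline\partial j(x,t)$ is the interval between the essential lower and upper limits of $\beta(x,\cdot)$ at $t$. The functional $J(v)=\int_\Omega j(x,v)\,dx$ is locally Lipschitz on $H$. Every Clarke subgradient of $J|_V$ at $v$ is a function $\xi\in H$ with $\xi\in\overline\partial j(\cdot,v)$ a.e. For these facts see [15, Example 2.2.5, Theorems 2.3.10 and 2.7.5].

**Definition 2.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. We put

$$\tilde\omega(t)=\operatorname{sgn}(t)\,\omega(|t|),\qquad \mathcal I_s(\omega)=\int_0^1\omega(t)^{1+s/2}\,t^{-1-s}dt\quad(0<s<2).$$

By concavity, $\omega(t)/t$ is nonincreasing and $\omega(t)\le\omega(\tau)(1+t/\tau)$. Hence

$$\|z\|+\|\omega(|z|)\|\le C\omega(\tau)\qquad\text{if }\|z\|\le\tau\le1. \tag{2.2}$$

For $r>0$, let $\delta=\delta(r)$ be the unique positive root of $\delta^2=\omega(r^2\delta)$, and set

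$$\tau(r)=r^2\delta(r),\qquad M(r)=\frac{\delta(r)}{r^2}=\frac{\omega(\tau(r))}{\tau(r)}. \tag{2.3}$$

We fix $r_0\le1$ with $\delta(r_0)\le1$. If $\omega(t)=mt^\alpha$, then $\delta(r)=cr^\kappa$, and $\mathcal I_s(\omega)<\infty$ if and only if $s<\kappa$.

**Lemma 2.2.** *The functions $\delta$ and $M$ are continuous, $\delta$ is nondecreasing with $\delta(0+)=0$, and $M$ is nonincreasing with $M(0+)=\sup_t\omega(t)/t$. Moreover, $\mathcal I_s(\omega)<\infty$ if and only if $\int_0^1\delta(r)^2r^{-2s-1}dr<\infty$.*

*Proof.* We have $r^4=\tau^2/\omega(\tau)$, so $\tau$ is an increasing homeomorphism of $(0,\infty)$. This gives the first assertions. With $t=\tau(r)$,

$$\delta^2r^{-2s}=\omega(t)^{1+s/2}t^{-s},\qquad \frac{dr}r=\Big(\frac12-\frac{t\omega'(t)}{4\omega(t)}\Big)\frac{dt}t,$$

and the bracket lies in $[\frac14,\frac12]$. □

## 3. Existence and regularity of adjoint states

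We impose the following hypotheses.

H($\beta$) $\beta:\Omega\times\mathbb R\to\mathbb R$ is Borel and $|\beta(x,t)|\le C(1+|t|)$.

H($\omega$) Inequality (1.4) holds for all $x\in\Omega$, with a modulus $\omega$.

H($\varphi$) $\varphi:V\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

H($g$) $g:H\to\mathbb R$ is locally Lipschitz.

H($h$) $h:H\to\mathbb R$ is convex and has a Lipschitz continuous gradient.

We call $\varphi$ of *obstacle type* if it is the indicator function $I_K$ of a nonempty set $K=\{v\in V:\psi_1\le v\le\psi_2\text{ a.e.}\}$. The $\psi_i$ are measurable and may be infinite, so $\varphi=0$ is included. We call $\omega$ *two-sided* if $|\beta(x,t_1)-\beta(x,t_2)|\le\omega(|t_1-t_2|)$ for all $x,t_1,t_2$.

A pair $(y,u)$ is *admissible* if $Ay+\eta+\xi=f+u$ for some $\eta\in\partial\varphi(y)$ and some $\xi\in H$ with $\xi\in\overline\partial j(\cdot,y)$ a.e. From H($\omega$) and the description of $\overline\partial j$,

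$$\big(\xi-\xi^*+\tilde\omega(t-t^*)\big)(t-t^*)\ge0\qquad\text{for }\xi\in\overline\partial j(x,t),\ \xi^*\in\overline\partial j(x,t^*). \tag{3.1}$$

Throughout this section the five hypotheses hold, $(y^*,u^*)$ is locally optimal with respect to the norm of $H\times H$, and $p=-\nabla h(u^*)$. All bounds on $p$ depend only on $\Omega$, $\omega$, $\|p\|$, the exponents involved, and the constant $L$ in the next lemma.

**Lemma 3.1.** *There is a constant $L$ such that, for all admissible pairs $(y^*+z,u^*+v)$,*

$$(p,v)\le L\big(\|z\|+\|v\|^2\big). \tag{3.2}$$

*Proof.* For some $\rho>0$ and $\|z\|,\|v\|\le\rho$, optimality gives $0\le L\|z\|-(p,v)+L\|v\|^2$. If $\|v\|>\rho$, then $(p,v)\le\|p\|\|v\|^2/\rho$. If $\|v\|\le\rho<\|z\|$, then $(p,v)\le\|p\|\|z\|$. □

The next lemma constructs variations by letting the control pay for the lack of monotonicity.

**Lemma 3.2.** *For $\theta\in H$ and $\lambda\ge0$ there is $z\in V$ such that $(y^*+z,\ u^*+\theta-\lambda z-\tilde\omega(z))$ is admissible and*

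$$\|z\|_V^2+\lambda\|z\|^2\le(\theta,z). \tag{3.3}$$

*If $\varphi$ is of obstacle type, $\theta\ge0$ and $\lambda=r^{-2}$, then also $0\le z\le r^2R_r\theta$.*

*Proof.* Let $\xi^*,\eta^*$ be associated with $(y^*,u^*)$, and let $W(t)=\int_0^t\tilde\omega$. Integrating (3.1) gives

$$J(y^*+z)+\int_\Omega W(z)\,dx\ge J(y^*)+(\xi^*,z).$$

Therefore the functional

$$z\mapsto\tfrac12\|y^*+z\|_V^2+\varphi(y^*+z)+J(y^*+z)+\int_\Omega W(z)\,dx+\tfrac\lambda2\|z\|^2-\langle f+u^*+\theta,z\rangle$$

is coercive on $V$. It is weakly lower semicontinuous because $V\subset H$ is compact, so it has a minimizer $z$. It is also the sum of a convex and a locally Lipschitz functional. Fermat's rule thus yields $\eta\in\partial\varphi(y^*+z)$ and $\xi\in\overline\partial j(\cdot,y^*+z)$ with

$$Az+\lambda z+(\eta-\eta^*)+\big(\xi-\xi^*+\tilde\omega(z)\big)=\theta. \tag{3.4}$$

This is the claimed admissibility. Testing with $z$ and using (3.1) gives (3.3).

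Now let $\varphi=I_K$ be of obstacle type, and let $w\in V$ lie pointwise between $0$ and $z$. Then $y^*+w$ and $y^*+z-w$ belong to $K$, so $\langle\eta-\eta^*,w\rangle\ge0$. By (3.1) and (3.4),

$$(\nabla z,\nabla w)+\lambda(z,w)\le(\theta,w).$$

The choice $w=\min\{z,0\}$ gives $z\ge0$. The function $Z=r^2R_r\theta\ge0$ solves $-\Delta Z+\lambda Z=\theta$, so the choice $w=(z-Z)^+$ gives $z\le Z$. □

**Theorem 3.3.** *Let $N\ge1$, and let $\varphi$ be any functional satisfying H($\varphi$).*

(i) *If $\omega(t)\le mt$ for some $m$, then $p\in V$.*

(ii) *If $\omega(t)=mt^\alpha$ with $0<\alpha<1$, then $p\in H^s(\Omega)$ for all $s<\alpha$.*

*Proof.* (i) Take $\lambda=0$ in Lemma 3.2. Then $\|z\|_V\le\|\theta\|_{V^*}$, and (3.2) gives

$$(p,\theta)\le C\|\theta\|_{V^*}+C\|\theta\|^2.$$

Replace $\theta$ by $\varepsilon\theta$, divide by $\varepsilon$ and let $\varepsilon\to0$. We obtain $(p,\theta)\le C\|\theta\|_{V^*}$ for all $\theta\in H$, that is, $p\in V$.

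(ii) For $r\le1$ with $\Pi_rp\ne0$, take $\theta=r^\alpha\Pi_rp/\|\Pi_rp\|$ and $\lambda=r^{2\alpha-2}$. Since $\|\theta\|_{V^*}\le r^{1+\alpha}$, inequality (3.3) gives $\|z\|\le r^2$. By (2.2), $\|\lambda z+\tilde\omega(z)\|\le Cr^{2\alpha}$. Now (3.2) yields $r^\alpha\|\Pi_rp\|\le Cr^{2\alpha}$, and (2.1) applies. □

**Theorem 3.4.** *Let $\varphi=0$ and let $\omega$ be two-sided. If $\mathcal I_s(\omega)<\infty$ for some $s\in(0,2)$, then $p\in D(A^{s/2})$. In particular, $p\in V$ if $\mathcal I_1(\omega)<\infty$.*

*Proof.* For $r\le r_0$ with $\Pi_rp\neq0$, put $\theta=\delta(r)\Pi_rp/\|\Pi_rp\|$ and $z=A^{-1}\theta$, so that $\|z\|\le\tau(r)$. The pair $(y^*+z,u^*+v)$ is admissible for

$$v=\theta+\beta(\cdot,y^*+z)-\beta(\cdot,y^*).$$

By (2.2), $\|z\|+\|v-\theta\|\le C\delta(r)^2$. Hence (3.2) gives $\|\Pi_rp\|\le C\delta(r)$. We conclude by Lemma 2.2 and (2.1). □

With an obstacle, the variation $z=A^{-1}\theta$ is no longer available. We replace it by a one-sided estimate. Put

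$$q=p^+,\qquad e_r=(q-R_rq)^+.$$

Note that $e_r$ vanishes outside $\{p>0\}$.

**Lemma 3.5.** *Let $\varphi$ be of obstacle type. Then $\|e_r\|\le C\delta(r)$ for $r\le r_0$. If moreover $N\le3$ and $\omega(t)=mt^\alpha$ with $0<\alpha<1$, then $q\in L^\infty$.*

*Proof.* Let $\theta\in H$ be nonnegative and vanish outside $\{e_r>0\}$, and put $Z=r^2R_r\theta$. Apply Lemma 3.2 with $\lambda=r^{-2}$. We have $(p,\theta)=(q,\theta)$ and

$$(p,\lambda z+\omega(z))\le(R_rq,\theta)+(q,\omega(Z)).$$

Since $\|Z\|\le r^2\|\theta\|$, inequality (3.2) gives

$$(e_r,\theta)\le(q,\omega(Z))+C\big(r^2\|\theta\|+\|\theta\|^2+\|\omega(Z)\|^2\big). \tag{3.5}$$

For $\theta=\delta(r)e_r/\|e_r\|$, the right-hand side is at most $C\delta(r)^2$ by (2.2). This proves the first assertion.

For the second, note that $S(r)=\|R_rq\|_\infty$ is finite because $k\in L^2$. Also, $\int_Qq\,dx\le Cr^NS(r)$ for every cube $Q$ of side $r$. Fix $x_0\in\mathbb R^N$ and $r\le1$, and take

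$$\theta(x)=r^\alpha k\big((x-x_0)/r\big)\mathbf 1_{\{e_r>0\}}(x).$$

Then $(e_r,\theta)=r^{N+\alpha}R_re_r(x_0)$ and $\|\theta\|^2\le Cr^{N+2\alpha}$. The bound on $k*k$ gives

$$\omega(Z)\le Cr^{2\alpha}e^{-\alpha|x-x_0|/(2r)}.$$

Summing over cubes of side $r$, we get $(q,\omega(Z))\le Cr^{N+2\alpha}S(r)$. Thus (3.5) yields

$$R_re_r(x_0)\le C\big(r^\alpha S(r)+r^{2-N/2}+r^\alpha\big)\le Cr^{\alpha/2}\big(1+S(r)\big).$$

Since $R_{r/2}-R_r=\frac34R_{r/2}(1-R_r)$ and $k_{r/2}\le2^Nk_r$, it follows that

$$1+S(r/2)\le(1+Cr^{\alpha/2})(1+S(r)).$$

Hence $S(2^{-i})$ is bounded. As $R_rq\to q$ in $L^2$, we obtain $q\in L^\infty$. □

The next lemma turns this one-sided information into a two-sided estimate.

**Lemma 3.6.** *Let $N\le3$, $1\le\gamma\le2$ and $w_r=R_r(1-R_r)q$. There is $C_0=C_0(N,\gamma)$ such that, for all $\Lambda\ge2$ and $r>0$,*

$$\|w_r\|_\gamma\le C_0\Lambda^{N(1-1/\gamma)-2}\|w_{\Lambda r}\|_\gamma+C_\Lambda\|e_r\|_\gamma. \tag{3.6}$$

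*Proof.* We first show that every nonnegative $\nu\in L^1\cap L^2$ satisfies

$$\|R_r\nu\|_\gamma\le C\Lambda^{N(1-1/\gamma)}\|R_{\Lambda r}^2\nu\|_\gamma. \tag{3.7}$$

By scaling we may assume $\Lambda r=1$. Let $Q_i=i+(0,1)^N$ for $i\in\mathbb Z^N$, and put $a_i=\int_{Q_i}\nu\,dx$. Since $R_1^2\nu\ge ca_i$ on $Q_i$, we have $\|a\|_{\ell^\gamma}\le C\|R_1^2\nu\|_\gamma$. Minkowski's inequality gives

$$\|R_r\nu\|_{L^\gamma(Q_i)}\le\sum_lb_{i-l}a_l,\qquad b_i=\|k_r\|_{L^\gamma(i+(-1,1)^N)}.$$

Because $k\in L^\gamma$ decays exponentially, $\sum_ib_i\le Cr^{-N(1-1/\gamma)}$. Young's inequality for sequences proves (3.7).

Now write $q-R_rq=e_r-\nu$ with $\nu\ge0$. A comparison of Fourier symbols shows that

$$w_{\Lambda r}=\Lambda^2R_{\Lambda r}T(e_r-\nu),\qquad T=\Lambda^{-2}+(1-\Lambda^{-2})R_{\Lambda r}.$$

Consequently,

$$0\le\tfrac34R_{\Lambda r}^2\nu\le R_{\Lambda r}T\nu=R_{\Lambda r}Te_r-\Lambda^{-2}w_{\Lambda r}.$$

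The operators $R_r$, $R_{\Lambda r}$ and $T$ are contractions on $L^\gamma$. Combining the last inequality with (3.7) and $\|w_r\|_\gamma\le\|e_r\|_\gamma+\|R_r\nu\|_\gamma$ gives (3.6). □

**Theorem 3.7.** *Let $\varphi$ be of obstacle type.*

(i) *If $N=1$, $0<s<3/2$ and $\mathcal I_s(\omega)<\infty$, then $p\in H^s(\mathbb R)$. In particular, $p\in V$ if $\mathcal I_1(\omega)<\infty$.*

(ii) *If $N\in\{2,3\}$ and $\omega(t)=mt^\alpha$ with $0<\alpha<1$, then $p\in H^s(\mathbb R^N)$ for all $s<s_N$.*

*Proof.* The substitution $(y,u)\mapsto(-y,-u)$ preserves the hypotheses and exchanges $p^+$ and $p^-$. It therefore suffices to treat $q=p^+$.

Let $1\le\gamma\le2$ and $0<s'<2-N(1-1/\gamma)$. Choose $\Lambda$ with $C_0\Lambda^{N(1-1/\gamma)-2+s'}\le\frac12$, and put

$$r_i=\Lambda^{-i}r_0,\qquad X_i=r_i^{-s'}\|w_{r_i}\|_\gamma.$$

As $e_r$ vanishes outside $\Omega$, Lemmas 3.5 and 3.6 give

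$$X_i\le\tfrac12X_{i-1}+Cr_i^{-s'}\delta(r_i). \tag{3.8}$$

The symbol of $R_r(1-R_r)$ is bounded below on the frequencies between $1/r$ and $\Lambda/r$. Hence $q\in H^s(\mathbb R^N)$ as soon as

$$\sum_ir_i^{-2s}\|w_{r_i}\|_2^2<\infty. \tag{3.9}$$

(i) Take $\gamma=2$ and $s'=s$. By Lemma 2.2, the last term in (3.8) is square summable. So is $X_i$, which is (3.9).

(ii) Take $\gamma=\min\{2,N/(N-2+\kappa)\}$. Then $2-N(1-1/\gamma)\ge\kappa$, so every $s'\in(0,\kappa)$ is allowed, and (3.8) shows that $X_i$ is bounded. Since $\|w_r\|_\infty\le\|q\|_\infty<\infty$, we get $\|w_{r_i}\|_2\le Cr_i^{s'\gamma/2}$. Thus (3.9) holds for

$$s<\frac{\kappa\gamma}2=\min\Big\{\kappa,\frac{N\kappa}{2(N-2+\kappa)}\Big\}=s_N.\qquad\square$$

## 4. Approximation results and the optimality system

In [4], the element $\zeta$ of (1.3) arises as a limit of regularized terms. We show that this description persists.

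Let $\varphi=I_K$, where either $K=V$ or $K=\{v\in V:v\ge\psi\}\neq\emptyset$ with $\psi\in L^\infty(\Omega)$. Let $\beta_\varepsilon$ be the standard mollification of $\beta$ in $t$. Fix a convex $\pi\in C^2(\mathbb R)$ with bounded $\pi''$ that vanishes on $[0,\infty)$ and is positive elsewhere. Put

$$d_\varepsilon(x,t)=\beta_\varepsilon(x,t)+\varepsilon^{-1}\pi'(t-\psi(x)),$$

omitting the last term if $K=V$.

Let $\mathcal B\subset H\times H$ be a closed ball centered at $(y^*,u^*)$ on which this pair is optimal and $g$ is Lipschitz. Following Barbu's adapted penalization [3], let $(\mathrm{OP})_\varepsilon$ be the problem of minimizing

$$G(y,u)+\tfrac12\|y-y^*\|^2+\tfrac12\|u-u^*\|^2$$

over $(y,u)\in\mathcal B$, $y\in V$, subject to $Ay+d_\varepsilon(\cdot,y)=f+u$.

**Theorem 4.1.** *Assume the hypotheses of Section 3, with $\varphi$ as above and $g\in C^1(H)$. Suppose that one of the following holds:*

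(a) *$\omega(t)\le mt$ for some $m$;*

(b) *$N=1$ and $\mathcal I_1(\omega)<\infty$;*

(c) *$K=V$, $\omega$ is two-sided and $\mathcal I_1(\omega)<\infty$.*

*Then $(\mathrm{OP})_\varepsilon$ has a solution $(y_\varepsilon,u_\varepsilon)$ for small $\varepsilon$, and $(y_\varepsilon,u_\varepsilon)\to(y^*,u^*)$ in $H\times H$. The functions $p_\varepsilon=-\nabla h(u_\varepsilon)-(u_\varepsilon-u^*)$ satisfy*

$$Ap_\varepsilon+\partial_td_\varepsilon(\cdot,y_\varepsilon)p_\varepsilon=\nabla g(y_\varepsilon)+y_\varepsilon-y^* \tag{4.1}$$

*in distributions. Moreover, $p_\varepsilon\to p$ weakly in $V$ and $\partial_td_\varepsilon(\cdot,y_\varepsilon)p_\varepsilon\to\zeta$ weakly in $V^*$, where $Ap+\zeta=\nabla g(y^*)$.*

*Proof.* **Claim 1:** Weak limit points of solutions $(y_\varepsilon,v_\varepsilon)$ of the regularized equation that are bounded in $H\times H$ are admissible, and the states are bounded in $V$.

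The functions $\xi_\varepsilon=\beta_\varepsilon(\cdot,y_\varepsilon)$ are bounded in $H$. By convexity of $\pi$, for $w\in K$,

$$\varepsilon^{-1}\int_\Omega\pi(y_\varepsilon-\psi)\,dx+\langle Ay_\varepsilon+\xi_\varepsilon-f-v_\varepsilon,\,y_\varepsilon-w\rangle\le0,$$

where the first term is absent if $K=V$. This bounds $y_\varepsilon$ in $V$. Along a subsequence, $y_\varepsilon\to y$ in $H$ and a.e., and $(\xi_\varepsilon,v_\varepsilon)\to(\xi,v)$ weakly. The inequality shows that $y\in K$ and $f+v-Ay-\xi\in\partial I_K(y)$. All pointwise limit points of $\xi_\varepsilon$ lie in the interval $\overline\partial j(\cdot,y)$, and hence so does $\xi$.

**Claim 2:** The pair $(y^*,u^*)$ is a limit in $H\times H$ of solutions of the regularized equation.

The law $d_\varepsilon$ satisfies H($\beta$) and H($\omega$). The minimization used in Lemma 3.2 gives $z_\varepsilon\in V$ with

$$A(y^*+z_\varepsilon)+d_\varepsilon(\cdot,y^*+z_\varepsilon)=f+u^*-\tilde\omega(z_\varepsilon).$$

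Since $d_\varepsilon(\cdot,y^*)=\beta_\varepsilon(\cdot,y^*)$ is bounded in $H$, testing with $z_\varepsilon$ and using (3.1) bounds $z_\varepsilon$ in $V$. By Claim 1, each weak limit point $z$ solves (3.4) with $\theta=0$ and $\lambda=0$. Hence $z=0$, and $z_\varepsilon\to0$ and $\tilde\omega(z_\varepsilon)\to0$ in $H$.

By Claim 2, $(\mathrm{OP})_\varepsilon$ is feasible for small $\varepsilon$, and the direct method gives a solution. The upper limit of the optimal values is at most $G(y^*,u^*)$. Claim 1 gives $\liminf G(y_\varepsilon,u_\varepsilon)\ge G(y^*,u^*)$. So the penalty terms tend to zero.

In particular, $(y_\varepsilon,u_\varepsilon)$ is optimal in a ball of fixed radius around itself, and Lemma 3.1 holds with $L$ independent of $\varepsilon$. Apply Theorem 3.3(i), 3.7(i) or 3.4 to the law $d_\varepsilon$ with $\varphi=0$. It follows that $p_\varepsilon$ is bounded in $V$. Since $p_\varepsilon\to p$ in $H$, the convergence is weak in $V$.

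Finally, differentiate the cost along the states $y_\varepsilon+tz$, $z\in C_c^\infty(\Omega)$, with the control defined by the state equation. This is permitted because $\partial_td_\varepsilon$ has linear growth, and it gives (4.1). Passing to the limit in (4.1) completes the proof. □

## 5. Optimal pairs without adjoint states

We now prove that the results of Section 3 are sharp. For $Q=(0,1)^n$ put

$$E(y)=\int_Q\big((\Delta y)^2+y^2+\omega(|y|)\big)dx.$$

**Definition 5.1.** A continuous function $q$ on $\mathbb R^n$ that vanishes outside $Q$ is a *profile* if, for some $C$,

$$-\int_Qq\,\Delta y\,dx\le CE(y) \tag{5.1}$$

for all $y\in H^2(Q)$. It is a *one-sided profile* if (5.1) holds for all nonnegative $y\in H^2(Q)$.

**Lemma 5.2.** *Let $n\le N$, let $q$ be a one-sided profile on $\mathbb R^n$, and let $\varphi=I_K$ with $K=\{v\in V:v\ge0\}$. Let $\beta$ be independent of $x$ and satisfy H($\beta$). Assume that, for some $b\in\overline\partial j(0)$ and $t_0>0$,*

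$$\xi\le b-\omega(|t|)\qquad\text{for all }\xi\in\overline\partial j(t),\ 0\le t\le t_0. \tag{5.2}$$

*Then there are $f\in C(\overline\Omega)$, $y_d\in C_c^\infty(\Omega)$ and $\mu>0$ such that (OP) with*

$$G(y,u)=\tfrac\mu2\|y-y_d\|^2+\tfrac12\|u\|^2 \tag{5.3}$$

*has a unique globally optimal pair, whose multiplier satisfies $p\notin H^s(\Omega)$ whenever $q\notin H^s(\mathbb R^n)$. The same holds for $\varphi=0$ if $q$ is a profile and (5.2) holds for $|t|\le t_0$.*

*Proof.* Translations and dilations of $q$ change only the constant in (5.1). To simplify notation we may thus assume $[0,1]^N\subset D\Subset\Omega$, with $D$ open.

Write $x=(x',x'')\in\mathbb R^n\times\mathbb R^{N-n}$. Put $\hat q(x)=q(x')\rho(x'')$, where $\rho\in C_c^\infty((0,1)^{N-n})$ is nonnegative and nonzero ($\rho=1$ if $n=N$). Let $y\in H^2(\Omega)$, with $y\ge0$ in the one-sided case. Apply (5.1) on each slice and integrate by parts in $x''$. Using $|y|\le C(y^2+\omega(|y|))$ and the interior $H^2$ estimate, we obtain

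$$-\int_\Omega\hat q\,\Delta y\,dx\le C_1\int_D\big((\Delta y)^2+y^2+\omega(|y|)\big)dx. \tag{5.4}$$

Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le2$ and $\chi=2$ on $D$. For $\varepsilon>0$ with $\varepsilon\|\hat q\|_\infty\le1$, set

$$p=\chi+\varepsilon\hat q,\qquad f=p+b,\qquad y_d=\Delta\chi/\mu.$$

Then $0\le p\le3$, $p\ge1$ on $D$, and $(0,-p)$ is admissible.

Let $(y,u)$ be any admissible pair, with associated $\xi$ and $\eta$. By the regularity theorem for the obstacle problem [16], $y\in H^2(\Omega)$, $\eta\in H$, $\eta\le0$ and $\eta y=0$. If $\varphi=0$, then $\eta=0$. With $\nu=b-\xi-\eta$ we have $u=-(p+\Delta y+\nu)$, so

$$\tfrac12u^2-\tfrac12p^2=p\,\Delta y+p\nu+\tfrac12(\Delta y+\nu)^2.$$

There are $c,C_2>0$, independent of $\varepsilon$ and $\mu$, such that a.e.

$$p\nu+\tfrac12(\Delta y+\nu)^2\ge c\,\mathbf 1_D\big((\Delta y)^2+\omega(|y|)\big)-C_2y^2.$$

To see this, we distinguish three sets.

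- On $\{y=0\}$ we have $\nu\ge0$ and $\Delta y=0$ a.e.
- On $\{0<|y|\le t_0\}$ we have $\omega(|y|)\le\nu\le C$, and hence $(\Delta y)^2\le2(\Delta y+\nu)^2+2C\nu$.
- On $\{|y|>t_0\}$ we have $|\nu|+\nu^2+\omega(|y|)\le Cy^2$.

The tracking term changes by $\frac\mu2\|y\|^2-(\chi,\Delta y)$ when $0$ is replaced by $y$. Now require $\varepsilon C_1\le c$ and take $\mu=2(C_2+c+1)$. Then (5.4) yields

$$G(y,u)-G(0,-p)\ge\|y\|^2.$$

So $(0,-p)$ is optimal. Any optimal pair has $y=0$ and $u=-(p+\nu)$ with $\nu\ge0$, which forces $u=-p$. Its multiplier is $p$.

Finally, if $p\in H^s(\Omega)$, then $\hat q\in H^s(\mathbb R^N)$. Integration in $x''$ gives $q\in H^s(\mathbb R^n)$. □

The lemma applies, with $b=0$ and $t_0=1$, to the law

$$\beta(t)=-\omega(\min\{|t|,1\}). \tag{5.5}$$

This law is bounded and has $\omega$ as a two-sided modulus. It remains to construct rough profiles.

**Lemma 5.3.** *If $\sup_t\omega(t)/t=\infty$, there is a profile $q$ on $\mathbb R$ such that $q\notin H^s(\mathbb R)$ for every $s\in(0,2)$ with $\mathcal I_s(\omega)=\infty$.*

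*Proof.* Write $\delta_i,\tau_i,M_i$ for the values of $\delta,\tau,M$ at $r_i$. Starting from $r_0$, let $r_{i+1}$ be the largest $r$ with

$$\delta(r)\le\delta_i/2\quad\text{and}\quad M(r)\ge2M_i.$$

Then $r_{i+1}\le r_i/2$, and one of the two conditions is an equality at $r_{i+1}$. So on $[r_{i+1},r_i]$ either $\delta(r)\le2\delta_{i+1}$ or $\delta(r)\le2M_ir^2$. In both cases

$$\int_{r_{i+1}}^{r_i}\delta(r)^2r^{-2s-1}dr\le C\big(\delta_i^2r_i^{-2s}+\delta_{i+1}^2r_{i+1}^{-2s}\big).$$

By Lemma 2.2, $\mathcal I_s(\omega)=\infty$ implies $\sum_i\delta_i^2r_i^{-2s}=\infty$.

The integers $n_i=\lceil1/r_i\rceil$ are distinct. Define

$$q=\sum_i\phi_i,\qquad \phi_i(x)=\delta_i(1-\cos2\pi n_ix)\,\mathbf 1_{[0,1]}(x).$$

The series converges uniformly. If $q\in H^s(\mathbb R)$, its periodization belongs to $H^s(\mathbb R/\mathbb Z)$, so $\sum_i\delta_i^2n_i^{2s}<\infty$. This is impossible when $\mathcal I_s(\omega)=\infty$.

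To prove (5.1), let $F=|y''|+\omega(|y|)^{1/2}$ on $(0,1)$, and let $F^*$ be its uncentered maximal function. For each $i$, divide $(0,1)$ into $n_i$ equal intervals $P$.

First consider the intervals on which the mean of $F$ exceeds $\delta_i/4$. On them $\delta_i<4F^*$, and $|\phi_iy''|\le2\delta_iF$. The $\delta_i$ decrease geometrically, so the total contribution of these intervals is at most

$$16\int_0^1FF^*dx\le CE(y)$$

by the maximal theorem.

On any other interval $P$, the set $\{|y|\ge\tau_i\}$ has measure at most $|P|/4$, because $F\ge\delta_i$ there. Each outer third of $P$ thus contains a point with $|y|<\tau_i$. Also $\int_P|y''|\,dx\le\tau_i/(4|P|)$. The mean value theorem now gives $|y|\le8\tau_i$ on $P$. Since $\phi_i$ and $\phi_i'$ vanish at the ends of $P$,

$$\Big|\int_P\phi_iy''dx\Big|=\Big|\int_P\phi_i''y\,dx\Big|\le CM_i\int_P|y|\,\mathbf 1_{\{|y|\le8\tau_i\}}dx.$$

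At a point with $y\neq0$, let $l$ be the largest index with $|y|\le8\tau_l$, if there is one. Then

$$\sum_{i\le l}M_i|y|\le2M_l|y|\le16\,\omega(|y|).$$

So these intervals also contribute at most $CE(y)$. □

One-sided profiles can be rougher, because they may contain narrow downward spikes.

**Lemma 5.4.**

(i) *There is a one-sided profile on $\mathbb R$ that is not in $H^{3/2}$.*

(ii) *If $\sup_t\omega(t)/t=\infty$, there is a one-sided profile on $\mathbb R^2$ that is not in $H^1$.*

(iii) *Let $\omega(t)=mt^\alpha$, $0<\alpha<1$, and put $\sigma_3=3\alpha/(2+\alpha)$, $\sigma_4=\alpha$. For $n\in\{3,4\}$ there is a one-sided profile on $\mathbb R^n$ that lies in no $H^s$ with $s>\sigma_n$.*

*Proof.* Let $\vartheta\in C_c^\infty(B_1)$ satisfy $0\le\vartheta\le1$ and $\vartheta=1$ on $B_{1/2}$. For (i), take $q(x)=|x-\frac12|\vartheta(4x-2)$. Then $q\notin H^{3/2}$ and $q''\ge-C$. Hence $-\int qy''\le C\int_Q y\le CE(y)$ for $y\ge0$.

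For (ii) and (iii), let $\Gamma(x)=-\log|x|$ if $n=2$, and $\Gamma(x)=|x|^{2-n}$ if $n=3,4$. For small $r$, with $\delta,\tau,M$ evaluated at $r$, set

$$\Phi=-\vartheta\min\{\Gamma,1/\delta\}.$$

Put $\ell=1$ if $n\le3$, and $\ell=\log(1/\delta)$ if $n=4$. The function $\min\{\Gamma,1/\delta\}$ is superharmonic, and outside $B_{1/4}$ the function $\Phi$ is smooth and independent of $r$. Hence $\Delta\Phi\ge-C$. Direct integration gives $\|\Phi\|_2\le C\ell$.

Choose at least $cr^{-n}$ disjoint balls $B_{2r}(x_i)\subset Q$, and define

$$q_r=\sum_i\phi_i,\qquad \phi_i(x)=\ell^{-1}\delta\,\Phi\big((x-x_i)/r\big).$$

Then

$$|q_r|\le1,\qquad \Delta\phi_i\ge-CM,\qquad \|\phi_i\|_2^2\le Cr^n\delta^2.$$

**Claim 1:** The functions $q_r$ satisfy (5.1) for $y\ge0$, with a constant $C_3$ independent of $r$.

Fix $i$, write $B=B_r(x_i)$ and $B'=B_{2r}(x_i)$, and put

$$\mathcal E=r^{-n}\int_{B'}\big((\Delta y)^2+\omega(y)\big)dx.$$

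It suffices to show $-\int\phi_i\Delta y\,dx\le Cr^n\mathcal E$. Let $c_0$ be a small constant, to be chosen. If $\mathcal E\ge c_0\delta^2$, the bound follows from the Cauchy–Schwarz inequality.

Suppose $\mathcal E<c_0\delta^2$, and let $w\in H_0^1(B')$ solve $\Delta w=\Delta y$. Then $\int_{B'}w^2dx\le Cr^{n+4}\mathcal E$, and $y-w$ is harmonic and nonnegative. Since $\omega(\tau)=\delta^2$ and $\tau=r^2\delta$, the sets $\{y>\tau\}$ and $\{|w|>\tau\}$ in $B'$ have measure at most $Cc_0r^n$. For small $c_0$, it follows that $y-w\le2\tau$ somewhere in $B$. Harnack's inequality gives $y-w\le C_4\tau$ in $B$, with $C_4\ge1$.

At points of $B$ where $y\le2C_4\tau$, concavity yields $My\le2C_4\omega(y)$. At the other points, $w\ge y/2>\tau$, so $My\le2Mw^2/\tau=2r^{-4}w^2$. Therefore

$$-\int\phi_i\Delta y\,dx\le CM\int_By\,dx\le Cr^n\mathcal E.$$

**Claim 2:** The family $q_r$ is unbounded in $H^1$ in case (ii), and in $H^s$ for $\sigma_n<s<1$ in case (iii).

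If $n=2$, then as $r\to0$,

$$\|\nabla q_r\|_2^2\ge cr^{-2}\delta^2\big(\delta^{-1}-\log2\big)\ge cM(r)\to\infty.$$

If $n=3,4$, put $\rho=r\delta^{1/(n-2)}$. We have $q_r=-1/\ell$ on $B_\rho(x_i)$, and $|q_r|\le1/(2\ell)$ on $B_{3\rho}(x_i)\setminus B_{2\rho}(x_i)$. The Gagliardo seminorm therefore gives

$$\|q_r\|_{H^s}^2\ge c\,\ell^{-2}r^{-n}\rho^{n-2s}=c'\,\ell^{-2}\rho^{2\sigma_n-2s}\to\infty.$$

Here we used $\delta=cr^\kappa$ and $2\sigma_n=n\kappa/(n-2+\kappa)$.

To conclude, let $\mathcal C$ be the set of one-sided profiles with $|q|\le1$ and constant $C_3$. It is convex, bounded and complete in the supremum norm. For $s$ as in Claim 2, each set

$$\mathcal C_{s,l}=\{q\in\mathcal C:\|q\|_{H^s}\le l\},\qquad l\in\mathbb N,$$

is closed. If it had a relatively interior point $q_0$, it would contain $q_0+\varepsilon(\mathcal C-q_0)$ for some $\varepsilon>0$. Then $\mathcal C$ would be bounded in $H^s$, contrary to the two claims. Baire's theorem, applied with $s=1$ or with a sequence $s\downarrow\sigma_n$, gives the required profile. □

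We can now answer the question of Section 1. In the next two theorems, "all data" means all $f\in V^*$ and all $\beta,g,h$ satisfying H($\beta$), H($\omega$), H($g$) and H($h$), with $\Omega$ and $\omega$ fixed.

**Theorem 5.5.** *Let $\omega$ be a modulus.*

(i) *Let $N\ge2$. Every locally optimal pair has an adjoint state, for all data and all $\varphi$ of obstacle type, if and only if $\sup_t\omega(t)/t<\infty$.*

(ii) *For $N=1$, the same property holds if and only if $\int_0^1\omega(t)^{3/2}t^{-2}dt<\infty$.*

(iii) *Let $N\ge1$ and $\varphi=0$. Every locally optimal pair has an adjoint state, for all data for which $\omega$ is two-sided, if and only if $\int_0^1\omega(t)^{3/2}t^{-2}dt<\infty$.*

*When the respective condition fails, there is a counterexample with the law (5.5), the cost (5.3), a continuous load and a unique globally optimal pair. In (i) and (ii) it has $K=\{v\ge0\}$.*

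*Proof.* Sufficiency follows from Theorems 3.3(i), 3.7(i) and 3.4. For necessity, apply Lemma 5.2 to the law (5.5). In case (i), use the profile of Lemma 5.4(ii). In cases (ii) and (iii), use that of Lemma 5.3, noting that $\mathcal I_1(\omega)=\infty$ forces $\sup_t\omega(t)/t=\infty$. □

**Theorem 5.6.** *Let $\omega(t)=mt^\alpha$ with $0<\alpha<1$, and let $s_N$ be given by (1.5). For all data and all $\varphi$ of obstacle type, the multiplier of every locally optimal pair belongs to $H^s(\Omega)$ for all $s<s_N$. For suitable data with $K=\{v\ge0\}$ and the cost (5.3), the unique globally optimal control belongs to no $H^s(\Omega)$ with $s>s_N$.*

*If $\varphi=0$ and $\omega$ is two-sided, then in every dimension $p\in H^s(\Omega)$ for all $s<\kappa$, while $p\in H^\kappa(\Omega)$ can fail.*

*Proof.* The positive statements follow from Theorems 3.3(ii), 3.7 and 3.4. For the examples, apply Lemma 5.2 to the law (5.5). If $s_N=\kappa$ or $\varphi=0$, use Lemma 5.3. Otherwise use Lemma 5.4 with $n=\min\{N,4\}$. □

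The failure is not confined to the special law (5.5).

**Corollary 5.7.** *Let $\beta$ be independent of $x$ and satisfy H($\beta$). Put $b=\max\overline\partial j(0)$ and $K=\{v\ge0\}$.*

(i) *If $N\ge2$ and $(\beta(t)-b)/t\to-\infty$ as $t\downarrow0$, then for some continuous load and some cost (5.3), the unique globally optimal pair has no adjoint state.*

(ii) *If $N\ge1$ and $\beta$ has one-sided limits $\beta(0-)>\beta(0+)$, then for some continuous load and some cost (5.3), the unique globally optimal control belongs to no $H^s(\Omega)$ with $s>0$.*

*Proof.* (i) Choose $t_l\downarrow0$ with $b-\beta(t)\ge lt$ on $(0,t_l]$, and put

$$\omega(t)=\sum_{i\ge1}\min\{t,2^{-i}t_{i+1}\}.$$

This is a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$, and $\omega(t)\le lt$ on $(t_{l+1},t_l]$. Hence (5.2) holds, and Lemmas 5.2 and 5.4(ii) apply.

(ii) Here $b=\beta(0-)$, so (5.2) holds for every modulus if $t_0$ is small. Choose one with $\omega(t)=1/\log(1/t)$ near $0$. Then $\mathcal I_s(\omega)=\infty$ for all $s\in(0,2)$, and Lemmas 5.2 and 5.3 apply. □

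**Remark 5.8.** The positive results use that the control is unconstrained and acts on all of $\Omega$. The loads in the counterexamples are continuous but not smooth, and we do not know the critical exponents for smooth loads and obstacles. We also leave open the endpoint $s=s_N$ when $N\ge3$ and $s_N<\kappa$.
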